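\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{fulltheorem}{Theorem}[section]

\title{Complexity of Sampling Attacks on Meta Reinforcement Learning:\\ A Short Proof without Danskin's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who rescales rewards during meta reinforcement learning plays a nonconvex-nonconcave minimax game against the learner. The main result of Li, Lei and Zhu (2022) is that two online schemes for this game, Intermittent Attack and Persistent Attack, reach an $\epsilon$-first-order stationary point in $\mathcal{O}(\epsilon^{-2})$ iterations. Their proof, like the later analyses we know in this setting, first shows that the learner's optimal value is a smooth function of the attack. We give a self-contained proof that never differentiates this value and never compares two maximizers. One inequality per scheme bounds the learner's optimality gap after a move of the attacker, and a telescoping sum finishes the argument. The proof covers stochastic gradients, the projection and the original step sizes. For Intermittent Attack it also reduces the inner loop from $\mathcal{O}(\log\epsilon^{-1})$ steps to a constant, and the batch size from $\mathcal{O}(\epsilon^{-4})$ to $\mathcal{O}(\epsilon^{-2})$.
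\end{abstract}

\section{Introduction}
Meta reinforcement learning (meta RL) trains a policy that can be adapted to a new task from a few trajectories \citep{finn}. Whoever can alter the rewards in those trajectories can steer the training. \citet{llz} call this a sampling attack and model it as a problem $\min_{\delta\in\Delta}\max_\theta f(\delta,\theta)$, where $\delta$ is the attack and $\theta$ is the meta policy. Their complexity result has two parts. If the attacker moves once after each run of learning steps, a Polyak-\L ojasiewicz (PL) condition gives stationarity in $\mathcal{O}(\epsilon^{-2})$ iterations. If both players move at every step, a restricted secant inequality (RSI) gives the same rate.

The usual proof of such a result treats the attacker as running inexact gradient descent on $\Phi(\delta)=\max_\theta f(\delta,\theta)$. Without concavity, this takes a chain of preparatory results. One derives quadratic growth from the PL condition, deduces that the set of maximizers is Lipschitz in $\delta$, proves a Danskin-type formula for $\nabla\Phi$, and shows that $\nabla\Phi$ is Lipschitz. Yet the statement to be proved mentions only the gradients of $f$.

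\textbf{Contributions} We prove both parts of the result without any link of this chain. 1) For Intermittent Attack, the chain is replaced by one application of the PL inequality at the attacker's \emph{new} point. 2) For Persistent Attack, it is replaced by one application of the mean value inequality to $f(\delta',\cdot)-f(\delta,\cdot)$. 3) For both schemes, a single inequality for the projected step produces the stationarity measure directly, so no a priori bound on the gradients or on the learner's gap is needed. The complete argument is Appendix~\ref{app:proofs}. It uses only the quadratic bound for smooth functions, the variational inequality of a projection, and elementary inequalities.

\section{Related Works}
We sort earlier proofs by the algorithm they treat and by the device they use, and say what is borrowed from each.

\textbf{Multi-step and Single-loop Methods} Intermittent Attack is a stochastic form of the multi-step method of \citet{nouiehed}. Their Lemma~A.5 is the Danskin-type result above, and it rests on the quadratic growth theorem of \citet{karimi}. Persistent Attack is two-timescale gradient descent ascent. For it, \citet{llz} adapt the proof of \citet{lin}, which derives and unrolls a recursion for the distance to the moving maximizer.

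The simplest earlier analysis we know without concavity is that of \citet{yang20,yang22}, who replace this recursion by the potential $\Phi+\lambda(\Phi-f)$. \citet{cho} and \citet{ha} treat simultaneous unconstrained updates under the PL condition. Closest to our setting, \citet{kalogiannis} analyze projected stochastic methods, both nested and alternating, with batches of size $\mathcal{O}(\epsilon^{-2})$. Thus the rates in $\epsilon$ are known, and \emph{the potential used below is that of Yang et al.} All of these analyses work with $\nabla\Phi$, and so carry the preparatory chain. Our contribution is to show that the potential decreases without it.

\textbf{Value Functions and Merit Functions} Under strong concavity, one can use potentials that do not involve $\Phi$ \citep{xu}. In particular, \citet{ma} use the merit function $f+\frac\beta2\|\nabla_\theta f\|^2$, which dominates $\Phi$ by the same inequality that we apply to Intermittent Attack. Their descent argument needs a negative definite Hessian in $\theta$, which is not available here.

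\textbf{Error Bounds and Perturbation Arguments} Using an error bound to absorb the coupling between the players is an established idea; recent examples are \citet{lnpz} in the concave case and \citet{lee} in continuous time. Comparing two optimization problems through the Lipschitz constant of their difference is classical \citep{bonnans}. It is normally used to bound the movement of the solution, whereas we apply it to the optimality gap. The stationarity measure, and the comparison of a step with a shortened feasible direction, are familiar from trust-region methods \citep{conn}.

\section{Preliminaries}
Let $J_i$ be the expected return in task $i$, and let $\hat\nabla J_i(\theta,\mathcal D)$ be a policy gradient estimated from trajectories $\mathcal D$. Scaling the rewards in $\mathcal D$ by $\delta$ leads to the problem
\[
\min_{\delta\in\Delta}\max_{\theta\in\R^d}f(\delta,\theta),\qquad f(\delta,\theta)=\E_{i}\E_{\mathcal D}\big[J_i(\theta+\alpha\delta\hat\nabla J_i(\theta,\mathcal D))\big].
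\]
The form of $f$ plays no further role. We allow any compact convex $\Delta\subset\R^n$ and any $f$ whose partial gradients are Lipschitz with constants $L_{11},L_{12},L_{22}$. A batch of size $M$ gives an unbiased estimate $\hat\nabla f$ with variance at most $\sigma^2/M$. These regularity assumptions are those of \citet{llz} and are stated in Appendix~\ref{app:regular}. Define
\begin{align*}
\Phi(\delta)&=\max_\theta f(\delta,\theta), & g(\delta,\theta)&=\Phi(\delta)-f(\delta,\theta),\\
X(\delta,\theta)&=\max_{\delta+p\in\Delta,\ \|p\|\le1}\ip{-\nabla_\delta f(\delta,\theta)}{p}, & Y(\delta,\theta)&=\|\nabla_\theta f(\delta,\theta)\|.
\end{align*}
We call $g$ the learner's \emph{gap}. The functions $g$, $X$ and $Y$ are nonnegative.

\section{Sampling Attacks and Their Complexity}\label{sec:main}
Both schemes start from a fixed $(\delta_0,\theta_0)\in\Delta\times\R^d$ and run for $t=0,\dots,N-1$. We write $\Pi_\Delta$ for the Euclidean projection onto $\Delta$.

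\textbf{Intermittent Attack} Starting from $\theta_t$, the learner takes $K$ steps $\theta\leftarrow\theta+\eta_1\hat\nabla_\theta f(\delta_t,\theta)$ and arrives at $\theta_{t+1}$. The attacker then sets\footnote{The pseudocode of \citet{llz} prints a plus sign in this update. Their text and proof use descent, as we do.}
\[
\delta_{t+1}=\Pi_\Delta\big(\delta_t-\eta_2\hat\nabla_\delta f(\delta_t,\theta_{t+1})\big).
\]
The $t$-th output is $(\delta_t,\theta_{t+1})$.

\textbf{Persistent Attack} The players move together, and may use the same batch:
\[
\theta_{t+1}=\theta_t+\eta_1\hat\nabla_\theta f(\delta_t,\theta_t),\qquad \delta_{t+1}=\Pi_\Delta\big(\delta_t-\eta_2\hat\nabla_\delta f(\delta_t,\theta_t)\big).
\]
The $t$-th output is $(\delta_t,\theta_t)$.

\textbf{Optimality Criterion} The target is first-order stationarity for both players.
\begin{definition}[$\epsilon$-FOSP]
A point is an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) if $X\le\epsilon$ and $Y\le\epsilon$ there. A random point is an $\epsilon$-FOSP in expectation if $\E X\le\epsilon$ and $\E Y\le\epsilon$.
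\end{definition}
As in the proofs of \citet{llz}, the guarantees hold in expectation. With exact gradients the two notions coincide. In general, by Markov's inequality, accuracy $\beta\epsilon/2$ in expectation gives an $\epsilon$-FOSP with probability at least $1-\beta$. Each theorem uses one of the following conditions, with a constant $\mu>0$.

\begin{assumption}[PL]\label{ass:pl}
$Y(\delta,\theta)^2\ge2\mu\, g(\delta,\theta)$ for all $\delta\in\Delta$ and $\theta\in\R^d$.
\end{assumption}
\begin{assumption}[RSI]\label{ass:rsi}
For each $\delta\in\Delta$, some maximizer $\theta^*(\delta)$ of $f(\delta,\cdot)$ satisfies $\ip{\nabla_\theta f(\delta,\theta)}{\theta^*(\delta)-\theta}\ge\mu\|\theta^*(\delta)-\theta\|^2$ for all $\theta\in\R^d$.
\end{assumption}

\textbf{Analysis of Intermittent Attack} Since $\Phi=f+g$ and the attacker descends on $f$, we only need to control the gap after a move $h$. The PL inequality at the new point does this at once:
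\begin{equation}\label{eq:keyPL}
g(\delta+h,\theta)\le\frac{Y(\delta+h,\theta)^2}{2\mu}\le\frac{\big(Y(\delta,\theta)+L_{12}\|h\|\big)^2}{2\mu}.
\end{equation}
The inner loop makes $Y$ small, and the attacker's own descent pays for $\|h\|^2$.

\begin{theorem}\label{thm:int}
Let Assumption~\ref{ass:pl} and the regularity assumptions hold, and choose the step sizes as in Appendix~\ref{app:int}. There are $K_0=\mathcal O(1)$ and $N(\epsilon),M(\epsilon)=\mathcal O(\epsilon^{-2})$ such that, for all $\epsilon\in(0,1)$, $K\ge K_0$, $N\ge N(\epsilon)$ and $M\ge M(\epsilon)$, some output of Intermittent Attack is an $\epsilon$-FOSP in expectation.
\end{theorem}

\textbf{Analysis of Persistent Attack} One learning step does not make $Y$ small, so here we bound the \emph{change} in the gap. With $\kappa=L_{12}/\mu$, the mean value inequality gives (Lemma~\ref{lem:gap})
\begin{equation}\label{eq:keyRSI}
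g(\delta+h,\theta)-g(\delta,\theta)\le\kappa\|h\|\big(Y(\delta,\theta)+L_{12}\|h\|\big).
\end{equation}
The learner gains about $\eta_1Y^2$ and the attacker about $\|h\|^2/\eta_2$. These gains exceed the right-hand side once $\eta_1/\eta_2$ is a large enough multiple of $\kappa^2$.

\begin{theorem}\label{thm:per}
Let Assumption~\ref{ass:rsi} and the regularity assumptions hold, and choose the step sizes as in Appendix~\ref{app:per}. There are $N(\epsilon),M(\epsilon)=\mathcal O(\epsilon^{-2})$ such that, for all $\epsilon\in(0,1)$, $N\ge N(\epsilon)$ and $M\ge M(\epsilon)$, some output of Persistent Attack is an $\epsilon$-FOSP in expectation.
\end{theorem}

\section{Discussion}
Theorems~\ref{thm:int} and~\ref{thm:per} contain Theorems~1 and~2 of \citet{llz}. Inequalities \eqref{eq:keyPL} and \eqref{eq:keyRSI} do the work previously done by quadratic growth, stability of the maximizers, the Danskin-type formula and the smoothness of $\Phi$. Appendix~\ref{app:compare} checks that the original step sizes are covered. It also shows that our range of $\eta_2$ for Intermittent Attack cannot be enlarged, and that the proof for Persistent Attack extends to the PL condition.

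The argument concerns stationarity of $f$. We do not derive the bounds on $\|\nabla\Phi\|$ that several of the cited works obtain for unconstrained problems. Whether a given meta RL objective satisfies the PL condition or RSI is a separate question, which we do not address.

\appendix
\section{Regularity Assumptions}\label{app:regular}
\begin{assumption}[Smoothness]\label{ass:lip}
The function $f$ is continuously differentiable. For positive constants $L_{11},L_{12},L_{22}$, the gradient $\nabla_\delta f$ is $L_{11}$-Lipschitz in $\delta$ and $L_{12}$-Lipschitz in $\theta$, and $\nabla_\theta f$ is $L_{12}$-Lipschitz in $\delta$ and $L_{22}$-Lipschitz in $\theta$.
\end{assumption}
\begin{assumption}[Sampling]\label{ass:sto}
Given the past, each estimate $\hat\nabla f(\delta,\theta)$ has mean $\nabla f(\delta,\theta)$ and mean squared error at most $\nu^2:=\sigma^2/M$.
\end{assumption}
\begin{assumption}[Domain]\label{ass:dom}
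The set $\Delta$ is convex and compact.
\end{assumption}
In particular, $\Phi_*:=\inf_\Delta\Phi\ge\min_\Delta f(\cdot,0)$ is finite. All expectations below are finite as well. The iterates have finite second moments because $\nabla f$ grows at most linearly, $f$ grows at most quadratically, and $\Phi$ is bounded on $\Delta$ by \eqref{eq:keyPL} or \eqref{eq:keyRSI} at $(\delta_0,\theta_0)$.

\section{Proofs}\label{app:proofs}
Assumptions~\ref{ass:lip}--\ref{ass:dom} hold throughout. We write $h_t=\delta_{t+1}-\delta_t$, and $X_t,Y_t$ for the values of $X,Y$ at the $t$-th output.

\subsection{Lemmas for Both Attacks}
These lemmas use neither the PL condition nor RSI. The first two describe one step from a fixed point $(\delta,\theta)$, at which $X$, $Y$ and all gradients without arguments are evaluated. We apply them conditionally on the past.

\begin{lemma}[Attacker's step]\label{lem:att}
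Let $h=\Pi_\Delta(\delta-\eta_2\hat\nabla_\delta f)-\delta$, and let $C\ge0$ satisfy $\gamma:=1/\eta_2-L_{11}/2-C>0$. For every $s\in[0,1]$,
\[
\E\big[f(\delta+h,\theta)+C\|h\|^2\big]\le f(\delta,\theta)-sX+\frac{s^2/\eta_2^2+\nu^2}{\gamma}.
\]
\end{lemma}
\begin{proof}
Write $\hat\nabla_\delta f=\nabla_\delta f+e$, and let $p$ attain the maximum defining $X$. Since $\delta+sp\in\Delta$, the projection satisfies $\ip{\nabla_\delta f+e+h/\eta_2}{h-sp}\le0$. Hence
\[
\ip{\nabla_\delta f}{h}\le-sX+s\|e\|+(\|e\|+s/\eta_2)\|h\|-\|h\|^2/\eta_2 .
\]
Insert this in $f(\delta+h,\theta)\le f(\delta,\theta)+\ip{\nabla_\delta f}{h}+\frac{L_{11}}2\|h\|^2$ and maximize over $\|h\|$:
\begin{align*}
f(\delta+h,\theta)+C\|h\|^2-f(\delta,\theta)+sX&\le s\|e\|+(\|e\|+s/\eta_2)\|h\|-\gamma\|h\|^2\\
&\le s\|e\|+\frac{(\|e\|+s/\eta_2)^2}{4\gamma}.
\end{align*}
As $\eta_2\le1/\gamma$, each of the last two terms is at most $(s^2/\eta_2^2+\|e\|^2)/(2\gamma)$. Take expectations.
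\end{proof}

\begin{lemma}[Learner's step]\label{lem:learn}
Let $0<\eta_1\le1/L_{22}$ and $v=\hat\nabla_\theta f$. For any random $h$ with $\delta+h\in\Delta$, possibly dependent on $v$,
\[
\E\big[f(\delta+h,\theta+\eta_1v)-f(\delta+h,\theta)\big]\ge\frac{\eta_1}4Y^2-L_{22}\eta_1^2\nu^2-\frac{L_{12}^2}{L_{22}}\E\|h\|^2 .
\]
\end{lemma}
\begin{proof}
By smoothness and Young's inequality, the difference in brackets is at least
\[
\eta_1\ip{\nabla_\theta f}{v}-L_{12}\eta_1\|h\|\|v\|-\frac{L_{22}\eta_1^2}2\|v\|^2
\ \ge\ \eta_1\ip{\nabla_\theta f}{v}-\frac{3L_{22}\eta_1^2}4\|v\|^2-\frac{L_{12}^2}{L_{22}}\|h\|^2 .
\]
Now use $\E\ip{\nabla_\theta f}{v}=Y^2$, $\E\|v\|^2\le Y^2+\nu^2$ and $L_{22}\eta_1\le1$.
\end{proof}

\begin{lemma}[Summation]\label{lem:sum}
Let $V_t\ge\Phi_*$ be random variables with $V_0$ constant. Suppose that $a,b,c>0$ satisfy
\begin{equation}\label{eq:descent}
\E\big[V_{t+1}+sX_t+cY_t^2\big]\le\E V_t+as^2+b\nu^2\qquad\text{for all }t\text{ and all }s\in[0,1].
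\end{equation}
Let $\Gamma\ge\max\{1,3a,1/c\}$ and $\epsilon\in(0,1)$. If the positive integers $N,M$ satisfy $N\ge3\Gamma(V_0-\Phi_*)/\epsilon^2$ and $M\ge3\Gamma b\sigma^2/\epsilon^2$, then $\E X_t\le\epsilon$ and $\E Y_t\le\epsilon$ for some $t<N$.
\end{lemma}
\begin{proof}
Take $s=\epsilon/\Gamma$ and average \eqref{eq:descent} over $t<N$. For some $t$,
\[
s\,\E X_t+c\,\E Y_t^2\le(V_0-\Phi_*)/N+as^2+b\nu^2\le\epsilon^2/\Gamma .
\]
Both terms on the left are nonnegative, so $\E X_t\le\epsilon$ and $(\E Y_t)^2\le\E Y_t^2\le\epsilon^2$.
\end{proof}

\subsection{Proofs for Intermittent Attack}\label{app:int}
\begin{fulltheorem}[Full version of Theorem~\ref{thm:int}]\label{thm:intfull}
Let Assumption~\ref{ass:pl} hold, and fix step sizes with
\[
0<\eta_1\le\frac1{L_{22}},\qquad 0<\eta_2<\frac{2}{L_{11}+L_{12}^2/\mu}.
\]
There are constants $K_0,N_0,M_0$, independent of $\epsilon\in(0,1)$, such that whenever $K\ge K_0$, $N\ge N_0\epsilon^{-2}$ and $M\ge M_0\epsilon^{-2}$, the pair $(\delta_t,\theta_{t+1})$ is an $\epsilon$-FOSP in expectation for some $t<N$.
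\end{fulltheorem}
\begin{proof}
By the condition on $\eta_2$, we can fix $\lambda>0$ so small that $C=(1+\lambda)^2L_{12}^2/(2\mu)$ gives $\gamma>0$ in Lemma~\ref{lem:att}. Put $V_t=\Phi(\delta_t)+\lambda g(\delta_t,\theta_t)$ and $A=(1+\lambda)^2/(2\lambda\mu)$. By \eqref{eq:keyPL} and $(x+y)^2\le(1+1/\lambda)x^2+(1+\lambda)y^2$,
\[
V_{t+1}=f(\delta_{t+1},\theta_{t+1})+(1+\lambda)g(\delta_{t+1},\theta_{t+1})\le f(\delta_{t+1},\theta_{t+1})+C\|h_t\|^2+AY_t^2 .
\]
Lemma~\ref{lem:att} at $(\delta_t,\theta_{t+1})$, together with $f(\delta_t,\theta_{t+1})\le\Phi(\delta_t)$, gives
\begin{equation}\label{eq:outer}
\E\big[V_{t+1}+sX_t+Y_t^2\big]\le\E\Phi(\delta_t)+(A+1)\E Y_t^2+\frac{s^2/\eta_2^2+\nu^2}{\gamma}.
\end{equation}

It remains to bound $\E Y_t^2$. By Lemma~\ref{lem:learn} with $h=0$ and the PL inequality, one inner step turns a gap $g$ into an expected gap of at most $(1-\mu\eta_1/2)g+\eta_1\nu^2\le\rho g+\eta_1\nu^2$, where $\rho=\exp(-\mu\eta_1/2)$. Also $Y^2\le2L_{22}\,g$ everywhere, because an exact gradient step of size $1/L_{22}$ raises $f$ by at least $Y^2/(2L_{22})$. Thus, with $B=2L_{22}(A+1)$,
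\[
(A+1)\E Y_t^2\le B\,\E g(\delta_t,\theta_{t+1})\le B\rho^K\,\E g(\delta_t,\theta_t)+\frac{B\eta_1\nu^2}{1-\rho}.
\]
Choose $K_0$ with $B\rho^{K_0}\le\lambda$. For $K\ge K_0$, inequality \eqref{eq:outer} becomes \eqref{eq:descent} with $a=1/(\gamma\eta_2^2)$, $b=1/\gamma+B\eta_1/(1-\rho)$ and $c=1$. Apply Lemma~\ref{lem:sum}.
\end{proof}

\subsection{Proofs for Persistent Attack}\label{app:per}
By the Cauchy--Schwarz inequality, Assumption~\ref{ass:rsi} gives $\mu\|\theta^*(\delta)-\theta\|\le Y(\delta,\theta)$. Since $Y(\delta,\theta)\le L_{22}\|\theta^*(\delta)-\theta\|$, it also forces $\mu\le L_{22}$. We use RSI only through these two facts:
\begin{equation}\label{eq:eb}
\mu\le L_{22},\quad\text{and for all }(\delta,\theta)\text{ some maximizer of }f(\delta,\cdot)\text{ lies within }Y(\delta,\theta)/\mu\text{ of }\theta .
\end{equation}

\begin{lemma}[Change in the gap]\label{lem:gap}
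Under \eqref{eq:eb}, inequality \eqref{eq:keyRSI} holds for all $\delta,\delta+h\in\Delta$ and $\theta\in\R^d$.
\end{lemma}
\begin{proof}
Let $z$ maximize $f(\delta+h,\cdot)$, with $\mu\|z-\theta\|\le Y(\delta+h,\theta)\le Y(\delta,\theta)+L_{12}\|h\|$. The gradient of $f(\delta+h,\cdot)-f(\delta,\cdot)$ has norm at most $L_{12}\|h\|$, so
\[
g(\delta+h,\theta)=f(\delta+h,z)-f(\delta+h,\theta)\le f(\delta,z)-f(\delta,\theta)+L_{12}\|h\|\|z-\theta\| .
\]
Finally, $f(\delta,z)-f(\delta,\theta)\le g(\delta,\theta)$.
\end{proof}

\begin{fulltheorem}[Full version of Theorem~\ref{thm:per}]\label{thm:perfull}
Let Assumption~\ref{ass:rsi}, or just \eqref{eq:eb}, hold. With $\kappa=L_{12}/\mu$, fix positive step sizes such that
\[
\eta_1\le\frac1{L_{22}},\qquad \frac1{\eta_2}\ge L_{11}+\frac{22\kappa^2}{\eta_1},
\]
and put $\eta=\min\{1,\eta_1,\eta_2\}$. If $\epsilon\in(0,1)$ and the positive integers $N,M$ satisfy
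\[
N\ge\frac{24\big(\Phi(\delta_0)-\Phi_*+g(\delta_0,\theta_0)\big)}{\eta\,\epsilon^2},\qquad M\ge\frac{24(2\eta_2+L_{22}\eta_1^2)\sigma^2}{\eta\,\epsilon^2},
\]
then $(\delta_t,\theta_t)$ is an $\epsilon$-FOSP in expectation for some $t<N$.
\end{fulltheorem}
\begin{proof}
Let $V_t$ be the value of $\Phi+g=f+2g=2\Phi-f$ at $(\delta_t,\theta_t)$. Changing first $\delta$ and then $\theta$ gives
\begin{align*}
V_{t+1}-V_t={}&\big[f(\delta_{t+1},\theta_t)-f(\delta_t,\theta_t)\big]+2\big[g(\delta_{t+1},\theta_t)-g(\delta_t,\theta_t)\big]\\
&-\big[f(\delta_{t+1},\theta_{t+1})-f(\delta_{t+1},\theta_t)\big].
\end{align*}
By Lemma~\ref{lem:gap} and Young's inequality, the second term is at most $\frac{\eta_1}8Y_t^2+(8\kappa^2/\eta_1+2\kappa L_{12})\|h_t\|^2$. Lemma~\ref{lem:learn} bounds the third. Since $\mu\le L_{22}\le1/\eta_1$, we have $L_{12}^2/L_{22}\le\kappa L_{12}\le\kappa^2/\eta_1$, and therefore
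\[
\E\Big[V_{t+1}-V_t+\frac{\eta_1}8Y_t^2\Big]\le\E\Big[f(\delta_{t+1},\theta_t)-f(\delta_t,\theta_t)+\frac{11\kappa^2}{\eta_1}\|h_t\|^2\Big]+L_{22}\eta_1^2\nu^2 .
\]
Apply Lemma~\ref{lem:att} with $C=11\kappa^2/\eta_1$, for which $\gamma\ge1/(2\eta_2)$. This gives \eqref{eq:descent} with $a=2/\eta_2$, $b=2\eta_2+L_{22}\eta_1^2$ and $c=\eta_1/8$. Apply Lemma~\ref{lem:sum} with $\Gamma=8/\eta$.
\end{proof}

\section{Original Parameters and an Extension}\label{app:compare}
The proofs above do not depend on this appendix. Put $L=L_{11}+L_{12}^2/(2\mu)$.

\paragraph{Parameters of Intermittent Attack} \citet{llz} take $\eta_1=1/L_{22}$ and $\eta_2=1/L$. Theorem~\ref{thm:intfull} allows these, since $2L>L_{11}+L_{12}^2/\mu$. It holds for all larger $K$ and $M$, so it includes their orders $\log\epsilon^{-1}$ for $K$ and $\epsilon^{-4}$ for $M$.

The range of $\eta_2$ is sharp. Take $\Delta=[-1,1]$, $f=\frac{L_{11}}2\delta^2+L_{12}\delta\theta-\frac\mu2\theta^2$, exact gradients, $\eta_1=1/L_{22}=1/\mu$ and $\delta_0=1$. For every $K\ge1$ we get $\theta_{t+1}=L_{12}\delta_t/\mu$. If $\eta_2(L_{11}+L_{12}^2/\mu)\ge2$, then $\delta_t=(-1)^t$ and $X_t=L_{11}+L_{12}^2/\mu$ for all $t$. The same example shows that $L_{11}$ must be taken positive for the choice $\eta_2=1/L$ to work.

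\paragraph{Parameters of Persistent Attack} \citet{llz} take $\eta_1=\mu/L_{22}$ and $1/\eta_2=\max\{32L,8\bar\kappa^2\bar L\}$, where $\bar L\ge\max\{1,L_{12},L_{22}\}$ and $\bar\kappa=2\bar L/\mu^2$. Their proof assumes that $\mu$ is small, which can be arranged by decreasing it. For $\mu\le1$ we have $\eta_1\le1/L_{22}$ and
\[
L_{11}+\frac{22\kappa^2}{\eta_1}\le L+\frac{22\bar L^3}{\mu^4}\le\frac{23}{32\,\eta_2},
\]
so Theorem~\ref{thm:perfull} applies, with $\eta=\eta_2$. It suffices to take
\[
N=\mathcal O\Big((L+\bar\kappa^2\bar L)\big(\Phi(\delta_0)-\Phi_*+g(\delta_0,\theta_0)\big)\epsilon^{-2}\Big)
\]
and, for fixed Lipschitz constants, $M=\mathcal O(\bar\kappa\sigma^2\epsilon^{-2})$. These have the original orders in $\epsilon$ and $\mu$. The initialization enters differently: the original bound on $N$ has a term obtained by bounding $\|\theta_0-\theta^*(\delta_0)\|$ by the diameter of $\Delta$. The assumptions do not give that bound, since $\theta_0\in\R^d$ is arbitrary, and the initial gap $g(\delta_0,\theta_0)$ takes its place here.

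\paragraph{Extension to the PL Condition} Theorem~\ref{thm:perfull} also holds under Assumption~\ref{ass:pl} with $\mu\le L_{22}$, because the PL condition implies the error bound in \eqref{eq:eb} \citep{karimi}. For completeness we give the standard Ekeland-type argument \citep[cf.][]{dil}.

Fix $(\delta,\theta)$ and $0<r<\sqrt{\mu/2}$. Let $z$ minimize the continuous coercive function $\sqrt{g(\delta,\cdot)}+r\|\cdot-\theta\|$. If $g(\delta,z)>0$, minimality forces the gradient of $\sqrt{g(\delta,\cdot)}$ at $z$ to have norm at most $r$. But this norm is $Y(\delta,z)/(2\sqrt{g(\delta,z)})\ge\sqrt{\mu/2}$. Hence $z$ maximizes $f(\delta,\cdot)$, and comparison with $\theta$ gives
\[
r\|z-\theta\|\le\sqrt{g(\delta,\theta)}\le Y(\delta,\theta)/\sqrt{2\mu}.
\]
Letting $r\uparrow\sqrt{\mu/2}$ shows that the closed set of maximizers lies within distance $Y(\delta,\theta)/\mu$ of $\theta$, which is \eqref{eq:eb}.

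\end{document}
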